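# On the optimal order of Newton-like methods for equations with a convex or Sobolev nondifferentiable term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $F(x)+G(x)=y$ in $\mathbb R^d$ with a Lipschitz term $G$, under a semilocal contraction condition. We ask what R-order can be guaranteed, for almost every $y$, by a method that evaluates the vector $G$ at $p$ points per step and uses no derivatives of $G$. Methods may be randomized and have unlimited memory. If $F'$ is Lipschitz and $G$ has convex components, or a derivative of bounded variation, the best order is exactly the positive root of $t^{l+1}=t^l+1$, where $l=\lfloor d/p\rfloor$. Quadratic convergence can therefore be guaranteed on these classes if and only if $p\ge d+1$. For $G\in W^{\sigma,1}$ with $1<\sigma<2$, the equation becomes $t^{l+1}=t^l+\sigma-1$. For smoother equations we give upper and lower bounds, which in general differ when $d\ge2$. In particular, with one evaluation per step no method can guarantee an order above the positive root of $t^d=t^{d-1}+1$, even for analytic equations.

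**MSC:** 65H10, 65J15, 65Y20

**Keywords:** Nondifferentiable operator, Newton-like method, Secant method, Order of convergence, Lower bound

## 1. Introduction

We use the following notation. The space $\mathbb R^d$ carries an arbitrary norm $\|\cdot\|$, with open and closed balls $B_r(x)$ and $B_r[x]$. The symbols $|\cdot|$ and $\operatorname{dist}$ refer to the Euclidean norm. The letters $C$ and $c$ denote positive constants that do not depend on the iteration index.

Let $F$ be Fréchet differentiable and $G$ Lipschitz. Methods for the equation

$$F(x)+G(x)=0 \tag{1}$$

that linearize only $F$ were analysed by Zabrejko and Nguen [2] and by Chen and Yamamoto [3]. Singh [1] studied the inexact version

$$x_{n+1}=x_n+s_n,\qquad A(x_n)s_n=-(F(x_n)+G(x_n))+r_n, \tag{2}$$

where $A(x)$ approximates $F'(x)$ and $\|A(x_0)^{-1}r_n\|\le\eta_n\|A(x_0)^{-1}(F+G)(x_n)\|^2$.

Method (2) needs one value of $G$ per step, and [1, Theorem 4.6] asserts the quadratic estimate $\|x_{n+1}-x_n\|\le\theta^{2^{n-1}}\|x_n-x_{n-1}\|$. This estimate cannot hold as stated. On $\mathbb R$ take $F(x)=x-\beta$, $G(x)=K|x|$ with $0<K<1$, $A=1$, $r_n=0$ and $x_0=0$. For small $\beta>0$ the hypotheses hold with $\theta<1$, but $|x_{n+1}-x_n|=K^n\beta$. This raises the question of what order can be recovered by making better use of the values of $G$, and how it depends on the regularity of $G$.

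Superlinear methods for nonsmooth equations are known when generalized derivatives are available [4], or under conditions at the solution [5]. For smooth systems, Wolfe's secant method [6] uses one evaluation per step. Its order is at least the positive root of $t^{d+1}=t^d+1$, provided the iterates stay uniformly in general position [7,8]. Brent [9] analysed variants that avoid this hypothesis by spending additional evaluations.

As for limits on the order, Brent, Winograd and Wolfe [10] showed that for scalar equations one value per step cannot give order above two, whatever the memory. Novak, Ritter and Woźniakowski [11] proved scalar lower bounds for Gaussian random functions. For systems, the closest results known to us are those of Woźniakowski [12] and Jankowska [13]. They concern stationary iterations using a fixed number of previous points, and [13] shows that the secant step makes optimal use of its $d+1$ values. We allow arbitrary placement of the points and unlimited memory.

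Put $D=B_R[x_0]$ and $H=A(x_0)^{-1}(F+G)$. We embed (1) in the family

$$T(x):=H(x)-y=0. \tag{3}$$

A **$p$-method** proceeds in steps $n=0,1,\dots$. At step $n$ it outputs an approximation $x_n$ and chooses $p$ nodes in $D$, at which the vector $G$ is then evaluated. The output and the nodes are Borel functions of $y$, a random seed and the values obtained in earlier steps. The method may use $F$ and $A(x_0)$ freely. Thus (2) is a $1$-method whenever $A(x_n)$ and $r_n$ are computed from $F$ and the available values of $G$.

For $1<\sigma<\infty$ put $m=\lceil\sigma\rceil-1$. We use two conditions.

**(C1)** The map $x\mapsto x-H(x)$ is Lipschitz on $D$ with a constant $q<1$.

**(C2)** For almost every interior point $z$ of $D$ there is a polynomial map $P_z$ of degree at most $m$ such that

$$\rho^{-d}\int_{B_\rho(z)}\|H(x)-P_z(x)\|\,dx=O(\rho^\sigma)\qquad(\rho\to0). \tag{4}$$

Let $\Omega$ be the open set of those $y$ for which $x\mapsto x-T(x)$ maps $D$ into its interior. Under (C1), equation (3) has a unique solution $x^*\in D$ for each $y\in\Omega$, and it is an interior point. A method has **order $t>1$** on a class of equations if, for each member and almost every $y\in\Omega$, almost surely there is $c>0$ with $\|x_n-x^*\|\le\exp(-ct^n)$ for all large $n$.

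Put $w_k=\min\{1,\max\{\sigma-k,0\}\}$ and $N_k=\binom{d+k}{d}$, so that $\sum_kw_k=\sigma$. Define $\tau>1$ and $\bar\tau>1$ by

$$\sum_{k\ge0}w_k\,\tau^{-\lceil N_k/p\rceil}=1,\qquad \sum_{k\ge0}w_k\,\bar\tau^{-\lceil(1+kd)/p\rceil}=1. \tag{5}$$

We also define $\bar\tau$ for $\sigma=\infty$, with all $w_k=1$.

The following algorithm combines classical inverse interpolation with random nodes. Random nodes are a familiar way to obtain well-posed interpolation in derivative-free optimization [14].

**Algorithm 1.1.** Put $N=N_m$ and $\rho_n=\exp(-\tau^n-n)$. Cycle $n=0,1,\dots$ is as follows.

1. If $N$ nodes have been stored, and there is a unique polynomial map $Q_n$ of degree at most $m$ with $Q_n(T(u))=u$ at the last $N$ stored nodes $u$, compute a point $z_n$ with $\|z_n-Q_n(0)\|\le\rho_n/2$. Otherwise put $z_n=x_0$.
2. Draw $p$ independent uniform points from $B_{\rho_n}[z_n]$ and evaluate $T$ at them. If $\|T\|\le4\rho_n$ at all of them, store them and end the cycle.
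3. Otherwise iterate $x\mapsto x-T(x)$ from $x_0$ until $\|T(x)\|\le\rho_n$. Draw $p$ new independent uniform points from $B_{\rho_n}[x]$, evaluate $T$ at them and store them.

A drawn point outside $D$ is replaced by its radial projection onto $D$. Each batch of evaluations and each fixed point iteration counts as one step, and the output is the latest $z_n$. The algorithm is thus a $p$-method.

Our aim is to prove that Algorithm 1.1 has order $\tau$ under (C1) and (C2), and that no $p$-method has order above $\bar\tau$ on this class. The two numbers coincide when $\sigma\le2$ or $d=1$. Section 2 collects known results. Section 3 analyses Algorithm 1.1. Section 4 proves the lower bound on the error, derives the optimal orders and gives an example.

## 2. Preliminaries

Condition (4) is the pointwise smoothness condition of Calderón and Zygmund [15]. It is preserved by sums and by multiplication with a constant matrix.

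**Lemma 2.1.** *A Lipschitz map $H:D\to\mathbb R^d$ satisfies (C2) in each of the following cases:*

*(a) $H\in C^{m,\sigma-m}$;*

*(b) $H\in W^{\sigma,1}$, where $1<\sigma<2$ or $\sigma\ge2$ is an integer;*

*(c) $\sigma=2$ and $H'$ has locally bounded variation in the interior of $D$. This holds in particular if the components of $H$ are convex.*

**Proof.** Case (a) is Taylor's theorem, and the integer case of (b) is the differentiability theorem for Sobolev functions in [15].

In the other cases, for almost every $z$ the mean of $\|H'-H'(z)\|$ over $B_\rho(z)$ is $O(\rho^{\sigma-1})$. In (b) this holds because $\int_D\|H'(x)-H'(z)\|\,|x-z|^{-d-\sigma+1}dx$ is finite for almost every $z$. In (c) it follows from the almost everywhere $L^1$-differentiability of functions of bounded variation [16, Section 6.1]. Gradients of convex functions have locally bounded variation by [16, Section 6.3]. Now average over $\|h\|<\rho$ the norm of

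$$H(z+h)-H(z)-H'(z)h=\int_0^1\big(H'(z+sh)-H'(z)\big)h\,ds,$$

an identity valid for almost every $h$. □

**Lemma 2.2** [17]. *Let $B\subset\mathbb R^l$ be a ball and $J\ge1$. There is $C$ such that every real polynomial $Q$ of degree at most $J$, with some coefficient of modulus at least one, satisfies*

$$\operatorname{meas}\{\zeta\in B:|Q(\zeta)|\le\varepsilon\}\le C\varepsilon^{1/J}\qquad(\varepsilon>0).$$

This follows from the Remez inequality $\sup_B|Q|\le(4l\operatorname{meas}B/\operatorname{meas}E)^J\sup_E|Q|$ for $E\subset B$, and the equivalence of norms on polynomials of bounded degree.

**Lemma 2.3** (see [18, Chapter 6]). *Let $\Psi=(\psi_\iota):D\to\ell^2$ be continuous, let $\xi_\iota$ be independent standard Gaussian vectors in $\mathbb R^d$, and suppose that $W=\sum_\iota\xi_\iota\psi_\iota$ converges uniformly almost surely. Choose a fixed number of nodes successively, each as a Borel function of an independent seed and the values of $W$ at earlier nodes. Let $U$ be the set of these nodes. Conditionally on the seed and all the observed values, $W(x)$ is Gaussian with covariance $v(x;U)^2I$, where $v(x;U)$ is the distance in $\ell^2$ from $\Psi(x)$ to $\operatorname{span}\Psi(U)$.*

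This is ordinary Gaussian conditioning, applied one node at a time, since the next node is fixed once the past is given. By the Cauchy–Schwarz inequality,

$$v(x;U)\ge\frac{|f(x)|}{\|b\|_{\ell^2}}\quad\text{if } b\ne0 \text{ and } f=\sum_\iota b_\iota\psi_\iota\text{ vanishes on }U. \tag{6}$$

## 3. Semilocal convergence analysis of Algorithm 1.1

In this section (C1) holds and $y\in\Omega$ is fixed. The loop in part 3 of the algorithm terminates by the contraction principle. Also,

$$(1-q)\|x-x'\|\le\|T(x)-T(x')\|\le2\|x-x'\|\qquad(x,x'\in D). \tag{7}$$

**Lemma 3.1.** *There is a deterministic $n_0$ such that, for $n\ge n_0$, the nodes stored in cycle $n$ lie within $4\rho_n/(1-q)$ of $x^*$. Conditionally on the earlier cycles, their joint density is at most $C\rho_n^{-dp}$.*

**Proof.** Choose $n_0$ so that the closed ball of this radius about $x^*$ lies in the interior of $D$. By (7), it contains the nodes accepted in part 2 and the points drawn in part 3. Hence no stored node has been moved by the projection. The stored batch is one of two uniform draws, so its density is at most $2(\operatorname{meas}B_{\rho_n}[0])^{-p}$. □

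List the monomials of degree at most $m$ as $\omega^{\alpha_1},\dots,\omega^{\alpha_N}$, with degrees $0=k_1\le\dots\le k_N=m$. Then $k_{j+1}-k_j$ equals $1$ for $j\in\{N_0,\dots,N_{m-1}\}$ and $0$ otherwise.

**Proposition 3.2.** *Let $0<r_1\le\dots\le r_N$, and let $\omega_j\in\mathbb R^d$ satisfy $|\omega_j|\le C_0r_j$. Suppose that $\Delta=\det(\omega_j^{\alpha_l})_{j,l=1}^N$ satisfies*

$$|\Delta|\ge\gamma\prod_{j=1}^Nr_j^{k_j} \tag{8}$$

*with $\gamma>0$. If $Q$ is a polynomial map of degree at most $m$ and $\|Q(\omega_j)\|\le r_j^\sigma$ for all $j$, then*

$$\|Q(0)\|\le C\gamma^{-1}\prod_{k=0}^m r_{N_k}^{w_k},$$

*where $C$ depends only on $C_0$, $d$ and $m$.*

**Proof.** Cramer's rule gives $Q(0)=\sum_i(\Delta_i/\Delta)Q(\omega_i)$, where $\Delta_i$ is obtained by replacing $\omega_i$ with $0$. Expand $\Delta_i$ along its $i$th row, which is $(1,0,\dots,0)$. The rearrangement inequality, applied to each term of the remaining determinant, gives

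$$|\Delta_i|\le C\prod_{j<i}r_j^{k_{j+1}}\prod_{j>i}r_j^{k_j}.$$

Therefore

$$|\Delta_i/\Delta|\,r_i^\sigma\le C\gamma^{-1}r_i^{\sigma-k_i}\prod_{k<k_i}r_{N_k}.$$

We have $w_k=1$ for $k<k_i$ and $\sigma-k_i=\sum_{k=k_i}^mw_k$. Moreover $r_i\le r_{N_k}$ for $k_i\le k\le m$. The assertion follows. □

**Theorem 3.3.** *Let $1<\sigma<\infty$, assume (C1), and let $y\in\Omega$. If (4) holds at $z=x^*$, then almost surely part 3 of Algorithm 1.1 is executed only finitely often, and there is a random $c>0$ such that*

$$\|x_n-x^*\|\le\exp(-c\tau^n)\quad\text{for all large }n. \tag{9}$$

*Under (C1) and (C2), this holds for almost every $y\in\Omega$.*

**Proof.** *Step I. Expansion of the inverse.* Write $P=P_{x^*}$. By (4) and continuity, $P(x^*)=y$. Since $\sigma>1$, the maps $h\mapsto T(x^*+\rho h)/\rho$ converge to $h\mapsto P'(x^*)h$ in $L^1(B_1(0))$. Hence $P'(x^*)$ is invertible by (7).

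Let $S$ be the Taylor polynomial of degree $m$ at $0$ of the local inverse of $P-y$. Then $S(0)=x^*$, and near $x^*$,

$$\|x-S(T(x))\|\le C\big(\|x-x^*\|^{m+1}+\|H(x)-P(x)\|\big).$$

By (4) and Lemma 3.1, each node $u$ stored in cycle $n$ satisfies $\mathbb E\|u-S(T(u))\|\le C\rho_n^\sigma$ for large $n$. Markov's inequality and the Borel–Cantelli lemma show that almost surely, for all large $n$ and all nodes stored in cycle $n$,

$$\|u-S(T(u))\|\le n^2\rho_n^\sigma. \tag{10}$$

*Step II. The determinant.* At the start of cycle $n$, for large $n$, denote the last $N$ stored nodes by $u_1,\dots,u_N$, newest first. Put

$$r_j=\rho_{n-\lceil j/p\rceil},\qquad\omega_j=T(u_j),\qquad\zeta_j=\omega_j/r_j.$$

By Lemma 3.1 and (7), the vector $(\zeta_1,\dots,\zeta_N)$ lies in a fixed ball and has a density bounded independently of $n$.

The quotient $\Delta/\prod_jr_j^{k_j}$ is a polynomial in this vector, of degree $J=\sum_jk_j$, with deterministic coefficients. The coefficient of $\prod_j\zeta_j^{\alpha_j}$ is one. By Lemma 2.2, inequality (8) with $\gamma=n^{-2J}$ fails with probability at most $Cn^{-2}$. Almost surely it therefore holds for all large $n$, and then $Q_n$ exists and is unique.

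*Step III. Conclusion.* By (10), Proposition 3.2 applies to $n^{-2}(Q_n-S)$. By (5),

$$\sum_{k=0}^m w_k\log(1/r_{N_k})=\tau^n+\sigma n-\sum_{k=0}^m w_k\lceil N_k/p\rceil.$$

Thus, almost surely, for all large $n$,

$$\|Q_n(0)-x^*\|\le Cn^{2J+2}e^{-(\sigma-1)n}\rho_n\le\rho_n/2.$$

Hence $\|z_n-x^*\|\le\rho_n$, and by (7) the test in part 2 succeeds. From then on each cycle takes one step, so the step index and the cycle index differ by a constant. This proves (9).

The last assertion holds because the Lipschitz map $H$ takes the null set where (4) fails to a null set. □

**Remark 3.4.** In $\mathbb R^d$, the hypotheses of [1, Theorem 3.4], with the strict inequality $\lambda<b^*$, imply (C1) and $0\in\Omega$. In the notation of [1], choose $R<r^*$ with $\varphi(R)<0$. Since also $\varphi'(R)<0$, we get

$$q:=K+\delta+\int_0^RL(u)\,du<1,\qquad \beta+(K+\delta)R+\int_0^RL(u)(R-u)\,du<R,$$

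which give the two claims. These hypotheses also make $F'$ locally Lipschitz. For $\sigma\le2$, condition (C2) is then a condition on $G$ alone.

**Remark 3.5.** For $\sigma\le2$ the map $Q_n$ is affine, and $Q_n(0)=u_1-Q_n'T(u_1)$ is Wolfe's secant step. In this case $\tau\le2$, so $\rho_{n-1}^2=o(\rho_n)$. Step errors of size $O(\|T(u_1)\|^2)$, analogous to the residuals in (2), therefore eventually lie within the tolerance of part 1.

## 4. A lower bound for all $p$-methods

In this section $D=B_1[0]$, $F(x)=x$, $A(x_0)=I$ and $0<K\le1/2$. We scale the coordinates so that $D$ lies in the Euclidean unit ball. As in [11], we use a Gaussian random function.

The argument rests on the fact that any $d$ nodes lie on a hyperplane. We show that a hyperplane chosen by the method cannot pass much closer to the solution than the current uncertainty. Products of the corresponding affine functions then give perturbations of $G$ which the method cannot detect.

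For $\sigma<\infty$, fix a smooth function $\chi$ that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. Let $(\psi_\iota)$ be the family

$$\varepsilon_1\,j^{-2}\,2^{-j\sigma}\,\chi\big(2^j(x-g)\big)\,\big(2^j(x-g)\big)^\alpha, \tag{11}$$

where $j\ge1$, $g\in2^{-j}\mathbb Z^d\cap[-1,1]^d$ and $\alpha$ is a multi-index of degree at most $m$. For $\sigma=\infty$, let it be the family of all monomials $\varepsilon_1(x/2)^\alpha$. With $W$ as in Lemma 2.3, put

$$G(x)=\varepsilon_0|x|^2(1,\dots,1)+W(x).$$

For $\sigma<\infty$, let $M_j$ be the largest $|\xi_\iota|$ at level $j$. Then $\mathbb EM_j\le C\sqrt j$. The supports at one level have bounded overlap, so the derivatives of order $i\le m+1$ of that level are bounded by $CM_jj^{-2}2^{j(i-\sigma)}$. Its $C^{m,\sigma-m}$ norm is thus at most $CM_jj^{-2}$, and $W\in C^{m,\sigma-m}$ almost surely. For $\sigma=\infty$, the map $W$ is almost surely analytic on $(-2,2)^d$.

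Let $\mathcal E$ be the event that $W$ has this regularity and that:

- $G$ is bounded by $K$ and $K$-Lipschitz on $D$ for $\|\cdot\|$;
- $G$ is $\frac12$-Lipschitz on $D$ for $|\cdot|$;
- if $\sigma\ge2$, the components of $G$ are convex on $D$.

Choose first $\varepsilon_0>0$ and then $\varepsilon_1>0$ so small that $\mathbb P(\mathcal E)>0$ and $\|\Psi(x)\|_{\ell^2}\le1$ on $D$. Convexity can be arranged because $W'$ is Lipschitz on $D$ when $\sigma\ge2$. On $\mathcal E$, condition (C1) holds and $B_{1/2}(0)\subset\Omega$.

**Lemma 4.1.** *Let $z\in D$ and let $U\subset D$ be finite. The following hold with $c>0$ independent of $z$, $U$ and the hyperplanes.*

*(a) Let $\sigma<\infty$ and $0<h_0\le\dots\le h_m\le1/e$. Let $\Lambda_0,\dots,\Lambda_{m-1}$ be affine hyperplanes with $\operatorname{dist}(z,\Lambda_k)\ge h_k$. Suppose that every point of $U$ outside their union has distance at least $h_m$ from $z$. Then*

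$$v(z;U)\ge c\,\big(\log(1/h_m)\big)^{-2}\prod_{k=0}^mh_k^{w_k}.$$

*(b) Let $\sigma=\infty$, and let $U$ be covered by affine hyperplanes $\Lambda_0,\dots,\Lambda_{l-1}$ that meet $D$. Then*

$$v(z;U)\ge c^{\,l+1}\prod_{k<l}\operatorname{dist}(z,\Lambda_k).$$

*In both cases, $v(z;U)>0$ whenever $z\notin U$.*

**Proof.** Let $\lambda_k$ be an affine function with $|\lambda_k|=\operatorname{dist}(\cdot,\Lambda_k)$.

(a) Let $j$ be the least integer with $3\sqrt d\,2^{-j}<h_m$. Choose a grid point $g$ of level $j$ with $2^j(z-g)\in[-1,1]^d$, and put

$$f(x)=\varepsilon_1j^{-2}2^{-j\sigma}\chi\big(2^j(x-g)\big)\prod_{k<m}\frac{\lambda_k(x)}{\max\{h_m,|\lambda_k(z)|\}}.$$

The support of $f$ lies at distance less than $h_m$ from $z$, so $f$ vanishes on $U$. As a function of $2^j(x-g)$, each factor of the product has coefficients of modulus at most $2$. Hence $f$ is a combination of the functions (11) with $\|b\|_{\ell^2}\le C$.

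At $z$, the $k$th factor has modulus at least $h_k/h_m$. Since $2^{-j}\ge h_m/(6\sqrt d)$ and $j\le C\log(1/h_m)$, the assertion follows from (6).

(b) Apply (6) to $f=\varepsilon_1\prod_{k<l}\lambda_k$. In the variable $x/2$, the coefficients of each $\lambda_k$ have $\ell^1$ norm at most $1+2\sqrt d$, and this norm is submultiplicative.

For the last claim, choose hyperplanes that avoid $z$, and in (a) take all $h_k$ small. □

Now fix a $p$-method and $y\in B_{1/2}(0)$. Number the nodes $u_0,u_1,\dots$ chronologically, so that $u_i$ belongs to step $\lfloor i/p\rfloor$. Let $\mathcal F_n$ be generated by the seed and the values at the first $np$ nodes. The output and the nodes of step $n$ are $\mathcal F_n$-measurable. Put

$$v_n(x)=v(x;\{u_0,\dots,u_{np-1}\})\le1.$$

Probabilities in the next lemma refer to the Gaussian law, without conditioning on $\mathcal E$.

**Lemma 4.2.** *Let $\Pi$ be an $\mathcal F_n$-measurable affine hyperplane. For $0<s\le1$, $0<\varepsilon\le1$ and $M\ge4$,*

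$$\mathbb P\big(\mathcal E,\ s<v_n(x^*)\le2s,\ \operatorname{dist}(x^*,\Pi)\le\varepsilon s\big)\le C\big(\varepsilon M^{d-1}+s^{-d}e^{-M^2/32}\big), \tag{12}$$

*where $C$ depends only on $d$.*

**Proof.** Condition on $\mathcal F_n$. Then $\Pi$ and $v_n$ are fixed. By Lemma 2.3, $T(x)$ is Gaussian with some mean $\mu(x)$ and covariance $v_n(x)^2I$.

Let $Z$ be a maximal $\varepsilon s$-separated subset of

$$\{x\in D:\ s<v_n(x)\le2s,\ \operatorname{dist}(x,\Pi)\le\varepsilon s\}.$$

It has at most $C(\varepsilon s)^{-d}$ points. On $\mathcal E$ we have

$$\tfrac12|x-x^*|\le|T(x)|\le2|x-x^*|\qquad(x\in D). \tag{13}$$

On the event in (12), some $x\in Z$ therefore satisfies $|x-x^*|\le\varepsilon s$ and $|T(x)|\le2\varepsilon s$. Call such an $x$ a *witness*.

For each $x\in Z$, the bound on the Gaussian density gives

$$\mathbb P(|T(x)|\le2\varepsilon s)\le C\varepsilon^d. \tag{14}$$

If $|\mu(x)|>Ms$, the ball of radius $2\varepsilon s$ about $0$ has distance at least $Ms/2$ from $\mu(x)$. The right side of (14) then improves to $C\varepsilon^de^{-M^2/32}$. Hence the probability of a witness with $|\mu(x)|>Ms$ is at most $Cs^{-d}e^{-M^2/32}$. If all points of $Z$ are of this kind, we are done.

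Otherwise fix $x'\in Z$ with $|\mu(x')|\le Ms$. Outside an event of probability at most $Ce^{-M^2/32}$, we have $|T(x')|\le2Ms$. By (13), every witness then lies within $5Ms$ of $x'$. The points of $Z$ are $\varepsilon s$-separated and lie within $\varepsilon s$ of $\Pi$, so at most $C(M/\varepsilon)^{d-1}$ of them are this close to $x'$. By (14), they contribute at most $C\varepsilon M^{d-1}$. Taking expectations proves (12). □

**Theorem 4.3.** *Let $d,p\ge1$, $1<\sigma\le\infty$ and $0<K\le1/2$. For every $p$-method there is a map $G:B_1[0]\to\mathbb R^d$ with the following properties.*

*(a) $G$ is bounded by $K$ and $K$-Lipschitz. It belongs to $C^{m,\sigma-m}$ if $\sigma<\infty$ and is analytic if $\sigma=\infty$. Its components are convex if $\sigma\ge2$.*

*(b) For $y=0$ and for almost every $y\in B_{1/2}(0)$, the outputs of the method for $x+G(x)=y$ almost surely satisfy*

$$\|x_n-x^*\|\ge\exp(-C\bar\tau^{\,n})\qquad(n\ge0), \tag{15}$$

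*with a finite $C$ that may depend on $y$ and the seed.*

**Proof.** We show that for each fixed $y\in B_{1/2}(0)$, inequality (15) holds almost surely on $\mathcal E$. By Fubini's theorem, almost every realization of $G$ in $\mathcal E$ then has the required properties. Constants in this proof may be random.

*Step I. The hyperplanes stay away from the solution.* By a Borel rule, choose an affine hyperplane $\Pi_i$ through the nodes $u_l$ with $\max\{0,i-d+1\}\le l\le i$. Let $\mathcal H_n$ consist of the hyperplanes $\Pi_i$ with $\lfloor i/p\rfloor=n$, together with one hyperplane through $x_n$. These $p+1$ hyperplanes are $\mathcal F_n$-measurable.

In (12) take $s=2^{-j}$, let $\varepsilon\to0$, and then let $M\to\infty$. It follows that, almost surely on $\mathcal E$, if $v_n(x^*)>0$ then $x^*$ lies on no member of $\mathcal H_n$. In that case $x^*$ is not a node of step $n$. Induction with the last claim of Lemma 4.1 shows that all the numbers

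$$b_n=\log\frac1{v_n(x^*)},\qquad a_n=\max\Big\{1,\ \max_{i\le n}\max_{\Pi\in\mathcal H_i}\log\frac1{\operatorname{dist}(x^*,\Pi)}\Big\}$$

are finite.

Next take $s=2^{-j}$, $M=n+j+3$ and $\varepsilon=M^{-d-2}$. The right side of (12) is summable over $n\ge0$ and $j\ge1$. Apply the Borel–Cantelli lemma, and for each $n$ use the $j$ with $2^{-j}<v_n(x^*)\le2^{1-j}$. Almost surely on $\mathcal E$ we obtain

$$a_n\le\max\{a_{n-1},\ b_n+C\log(n+b_n+2)\}\qquad(n\ge1). \tag{16}$$

*Step II. The remaining uncertainty.* Put $\nu_k=\lceil(1+kd)/p\rceil$ and

$$S_n=\sum_{k:\,\nu_k\le n}w_k\,a_{n-\nu_k}\qquad(n\ge1).$$

Since $\nu_0=w_0=1$, we have $S_n\ge a_{n-1}\ge1$. If $\nu_k\le n$, the hyperplane $\Lambda_k=\Pi_{np-1-kd}$ belongs to $\mathcal H_{n-\nu_k}$. Its distance from $x^*$ is therefore at least $h_k=\exp(-a_{n-\nu_k})$.

Let $\sigma<\infty$ and $n\ge\nu_m$. The hyperplanes $\Lambda_0,\dots,\Lambda_{m-1}$ contain $u_{np-md},\dots,u_{np-1}$. Each earlier node $u_i$ lies on $\Pi_i$ and belongs to a step at most $n-\nu_m$. Its distance from $x^*$ is thus at least $h_m$, and Lemma 4.1(a) applies.

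If $\sigma=\infty$, the hyperplanes $\Lambda_k$ with $\nu_k\le n$ contain all of the first $np$ nodes. There are at most $np$ of them, and Lemma 4.1(b) applies.

In both cases, after enlarging $C$ to cover finitely many initial indices, we have $b_n\le S_n+C(n+\log S_n)$. Together with (16), this gives

$$a_n\le S_n+C(n+\log S_n)\qquad(n\ge1). \tag{17}$$

*Step III. Solution of the recurrence.* Put $E_n=\max_{i\le n}a_i\bar\tau^{-i}\ge1$. By (5), $S_n\le E_{n-1}\bar\tau^{\,n}$. Since $\log E_{n-1}\le E_{n-1}$, inequality (17) yields

$$E_n\le E_{n-1}\big(1+Cn\bar\tau^{-n}\big).$$

The product of these factors converges, so $a_n\le C\bar\tau^{\,n}$. Finally, $x_n$ lies on a member of $\mathcal H_n$, so $|x_n-x^*|\ge e^{-a_n}$. Equivalence of norms gives (15). □

We now combine the two theorems. All classes below consist of equations satisfying (C1).

**Corollary 4.4.** *Put $l=\lfloor d/p\rfloor$, and consider equations with Lipschitz $F'$.*

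*(a) On the class where $G$ has convex components, the largest order of a $p$-method is the positive root $\theta_l$ of*

$$t^{l+1}=t^l+1.$$

*The same holds on the class where $G'$ has bounded variation, and on the class $G\in C^{1,1}$. On each of these classes, order two is attainable if and only if $p\ge d+1$.*

*(b) Let $1<\sigma<2$. On the class $G\in W^{\sigma,1}$, and on the class $G\in C^{1,\sigma-1}$, the largest order is the root $t>1$ of*

$$t^{l+1}=t^l+\sigma-1.$$

*Algorithm 1.1 attains all these orders.*

**Proof.** For $\sigma\le2$, both equations in (5) reduce to $t^{-1}+(\sigma-1)t^{-l-1}=1$. Lemma 2.1 and Theorem 3.3 show that the order is attained. Theorem 4.3 shows that it cannot be exceeded in (a), or on the Hölder class in (b).

For $W^{\sigma,1}$, apply Theorem 4.3 with $\sigma'\in(\sigma,2)$, use the inclusion $C^{1,\sigma'-1}(D)\subset W^{\sigma,1}$, and let $\sigma'\downarrow\sigma$. Finally, $\theta_0=2$, while $\theta_l<2$ for $l\ge1$. □

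**Corollary 4.5.** *Let $1<\sigma<\infty$.*

*(a) On the class (C2), the supremum of the orders of $p$-methods lies in $[\tau,\bar\tau]$. For $d=1$ it equals $\tau$ and is attained.*

*(b) On analytic equations, the supremum of the orders of $1$-methods lies in $[\theta_d,\theta_{d-1}]$. It is therefore $1+(1+o(1))(\log d)/d$ as $d\to\infty$.*

*(c) If $p<d$, no $p$-method has order two on analytic equations.*

**Proof.** Part (a) follows from Theorems 3.3 and 4.3, since $N_k=1+k$ when $d=1$.

In (b), order $\theta_d$ is attained by Corollary 4.4. For $\sigma=\infty$ and $p=1$, the second equation in (5) is $t^{-1}=1-t^{-d}$, whose root is $\theta_{d-1}$. The asymptotic formula follows from $\theta_d^{\,d}(\theta_d-1)=1$.

In (c), $\nu_k=1+\lfloor kd/p\rfloor\ge1+k$, with strict inequality for large $k$. Thus $\sum_k2^{-\nu_k}<1$, and $\bar\tau<2$. □

For one evaluation per step, the values are as follows.

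| $d$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Best order for convex $G$ | 1.618 | 1.466 | 1.380 | 1.325 | 1.184 |
| Upper bound for analytic $G$ | 2 | 1.618 | 1.466 | 1.380 | 1.197 |

**Remark 4.6.** The scalar bound $2$ agrees with [10]. For $p=1$ and every $\sigma>2$, equation (5) gives $\tau>\theta_d$. So $\sigma=2$ is the only smoothness in the scale (C2) at which the classical secant order is optimal. For $d\ge2$ and $\sigma>2$ we do not determine the best order in general. For example, if $d=2$, $p=1$ and $\sigma=3$, our bounds place it between $1.538$ and $1.571$.

**Example 4.7.** We discretize the integral operator of [1, Example 4.14] and replace its absolute value by a term with a dense set of kinks. Let $D$ be the unit ball of the maximum norm and $s_i=i/(d+1)$. For each $i$, let $(g_{i,l})_{l\ge1}$ be dense in $D$. Put

$$F_i(x)=x_i-\frac{\cos\pi s_i}{12d}\sum_{j=1}^d\sin(\pi s_j)\,x_j^2,\qquad G_i(x)=\frac1{12\pi}\sum_{l\ge1}2^{-l}\big(\|x-g_{i,l}\|-\|g_{i,l}\|\big).$$

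Each $G_i$ is convex and fails to be differentiable at every $g_{i,l}$. With $x_0=0$ and $A(x_0)=I$, condition (C1) holds with $q=\frac16+\frac1{12\pi}<\frac15$. Since $H(0)=0$, we have $B_{4/5}(0)\subset\Omega$. For almost every $y$ in this ball, Algorithm 1.1 with $\sigma=2$ converges almost surely with order $\theta_d$ if $p=1$, and with order two if $p=d+1$.

## 5. Conclusions

The quadratic estimate of [1] cannot be restored by any method that uses one value of the nondifferentiable term per step. In $\mathbb R^d$, under the contraction condition (C1) and with Lipschitz $F'$, we have found the best almost everywhere order for every number of evaluations per step when that term is convex, has a derivative of bounded variation, or lies in $W^{\sigma,1}$ with $1<\sigma<2$. A randomized secant method attains it.

The estimates are asymptotic and count evaluations of the whole vector $G$. They do not cover methods that evaluate derivatives of $G$, or the finer cost model in which single components are counted. The exact order for $d\ge2$ and $\sigma>2$ is left open in general.
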